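# Utility Loss from Manipulation of Collaborative Filtering Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fake ratings are known to have little effect on the predictions of linear collaborative filtering algorithms. We determine, up to universal constants, their worst-case effect on the utility of a user who follows the system's recommendations. Nothing is assumed about tastes, catalog size or the attack. If a fraction $r$ of the data is fake, the Bayes-optimal recommender's average loss $d_n$ at horizon $n$ satisfies $\sum_n d_n^2/(n+1)\le 60\ln\frac1{1-r}$. We prove matching upper and lower bounds for every $r$, and we find the minimax loss for every discount sequence. When products can be consumed repeatedly, a single policy achieves $\sum_n d_n/(n+1)\le\ln\frac1{1-r}+4$, which is optimal up to the additive constant. By contrast, recommending the product with the best predicted rating can forfeit almost all utility for any $r>0$.

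## 1 Introduction

A collaborative filtering (CF) system learns from past ratings how tastes are distributed and uses this knowledge to choose products for new users. A vendor with fake identities can corrupt what it learns. Yan and Van Roy [19] showed that for *linear* CF algorithms the damage to predictions is small. If a fraction $r$ of the data is fake, the total Kullback-Leibler (KL) distortion along any sequence of products is at most $\ln\frac1{1-r}$.

Users, however, care about the products they receive. A system observes ratings only for what it recommends. It may therefore predict every rating it sees correctly while manipulators steer it away from everything the user would enjoy. Yan and Van Roy set aside recommendation quality as hard to analyze, and they proposed a user's utility loss as a subject for future work.

This paper determines that loss. We consider a system that recommends $n$ distinct products, one at a time, and plans optimally for the distribution it has learned. Let $d_n$ be the drop in an honest user's expected average rating caused by the fake data. Our main result is

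$$\sum_{n\ge1}\frac{d_n^2}{n+1}\le 60\ln\frac1{1-r}.$$

To read the bound, group horizons into *scales* $2^j\le n<2^{j+1}$. Each scale has roughly the same weight in the sum. Manipulators can inflict a loss of order $r$ at any one horizon, however long, but they have only a finite budget to spread over all scales. The budget does not depend on the number of products or on how hard tastes are to learn.

The informal reason is as follows. At a long horizon, the system can afford to replay what the honest and the manipulated policies would have done at much shorter horizons. If honest users suffered at many scales, these replays would identify them. The system could then profit by treating them differently, which contradicts its optimality. The obstacle is that replaying the most recent scales uses up a constant fraction of the horizon. We overcome it with a randomized comparison that seldom needs those scales.

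We show that no algorithm does better by more than a constant factor. We then treat users whose horizon is uncertain, and products that can be consumed more than once. The table lists the minimax values. Here $\tau=\ln\frac1{r(1-r)}$, and $\Theta$ hides universal constants.

| Products | Measure of loss | Minimax value |
|---|---|---|
| consumed once | $d_n$ at one horizon | $\Theta(r)$ |
| consumed once | $\sum_n d_n^2/(n+1)$ | $\Theta(r^2\tau)$ |
| consumed once | $n$ steps, step $k$ weighted in proportion to $1/k$ | $\Theta\big(r\min\{1,\sqrt{\tau/\ln(n+1)}\}\big)$ |
| repeatable | $\sum_n d_n/(n+1)$ | between $\ln\frac1{1-r}$ and $\ln\frac1{1-r}+4$ |

The third row is a case of a formula that covers every discount sequence. The upper bounds also have versions in which manipulation is replaced by any error of bounded KL divergence. They thus convert a guarantee on the learned distribution into a guarantee on decisions that involve exploration.

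Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related Work

Much of the theory of manipulation concerns estimation. Besides [19], examples include the reputation mechanism of Resnick and Sami [17] and matrix completion with corrupted columns [6]. Awerbuch and Kleinberg [2] and Christiano [7] bound the regret of honest users who share data with dishonest ones, relative to fixed resources or experts. Bresler, Chen and Shah [5] study recommendation without repeats under a latent class model and without manipulators. Our benchmark is the best adaptive policy for an arbitrary honest population.

Manipulation of a linear CF algorithm amounts to an error in a prior. Gossner and Tomala [9] bound the cost of such errors by relative entropy when observations do not depend on actions. When they do, the general quantitative bounds we know of are in terms of total variation. See Kara and Yüksel [13] for optimal policies and Simchowitz et al. [18] for Thompson sampling and its relatives. In our setting, total variation gives $d_n\le2r$, which leaves the sums above unbounded. Liu and Li [15] obtain sharp prior dependence for Thompson sampling in a special case. Hutter [11] shows that Bayes policies are asymptotically optimal whenever some policy is. Our upper bounds need no such condition.

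The proofs draw on several known ideas. We use exponential weights with a single random perturbation to limit switching, as in Kalai and Vempala [12]. We use asymmetric regret guarantees in the spirit of Even-Dar et al. [8]. Comparing an optimum with its mixtures to obtain a moment bound follows Bell and Cover [4]. The lower bound groups random signs as in Montgomery-Smith [16].

For repeatable products, we share time among policies as in Levin's search [14], with a counting argument resembling the quota property of Jefferson's apportionment method [3]. Agarwal et al. [1] also combine bandit algorithms. They obtain undiscounted regret bounds under a stability condition. Our Proposition 1 concerns harmonic weights and holds for arbitrary algorithms.

## 3 Model

We adopt the ratings model of [19] and add recommendations to it. Appendix B collects the notation.

### 3.1 Types and Manipulation

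There are $N$ products, and ratings lie in a finite set $\overline S\subset[0,1]$. A user's *type* $x\in\overline S^N$ lists the rating he would give each product. From training data $W$, a probabilistic CF algorithm produces a probability mass function (PMF) $\hat\psi^W$ over types.

Let $W=(Y,Z)$, where $Y$ is honest and the manipulated part $Z$ makes up a fraction $r\in(0,1)$. Write $P=\hat\psi^Y$ and $Q=\hat\psi^{(Y,Z)}$. By definition, a linear CF algorithm satisfies

$$Q=(1-r)P+rP', \tag{1}$$

where $P'=\hat\psi^Z$. Whenever (1) holds for some PMF $P'$, we call $Q$ an *$r$-manipulation* of $P$. In that case the KL divergence satisfies $D(P\|Q)\le\ln\frac1{1-r}$. The system knows $Q$ but not $P$. Throughout,

$$\tau=\ln\frac1{r(1-r)},\qquad h(r)=r\ln\frac1r+(1-r)\ln\frac1{1-r}.$$

### 3.2 Distortion Measures

A *policy* chooses the next product from the ratings seen so far, possibly at random. Except in Section 4.4, it may not repeat a product. Let $u_n(\pi,x)$ be the expected average rating that type $x$ gives to the first $n$ recommendations of $\pi$, and let $u_n(\pi,P)=\mathrm E_P\,u_n(\pi,x)$. The *utility distortion* at horizon $n\le N$ is

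$$d_n(\pi,P)=\max_b u_n(b,P)-u_n(\pi,P).$$

Each policy is evaluated on the history that it generates itself. A *Bayes policy* $\pi_n^Q$ is any deterministic maximizer of $u_n(\cdot,Q)$. Thus $d_n(\pi_n^Q,P)$ compares the same algorithm trained on $Y$ and on $(Y,Z)$.

A user may also discount the future or leave at an independent random time. A *discount sequence* is a vector $\gamma_1\ge\dots\ge\gamma_n\ge0$ with sum one, extended by $\gamma_k=0$ for $k>n$. Weighting the $k$th rating by $\gamma_k$ instead of $1/n$ defines $u_\gamma$, $d_\gamma$ and $\pi_\gamma^Q$.

Scale $j$ is the set $\mathcal B_j=\{2^j,\dots,2^{j+1}-1\}$. The ways to spread a budget $t$ over scales form the set

$$\mathcal D_t=\Big\{(\delta_0,\delta_1,\dots):\ 0\le\delta_j\le1,\ \sum_j\delta_j^2\le t\Big\}.$$

## 4 Recommendation Algorithms

We begin with Bayes policies and show that they are as robust as possible. We then vary the model, and finally examine the common myopic rule.

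### 4.1 Bayes Algorithms

**Theorem 1.** *For any $N$ and any PMFs $P$ and $Q$, the distortions $d_n=d_n(\pi_n^Q,P)$ satisfy*

$$\sum_{n=1}^N\frac{d_n^2}{n+1}\le60\,D(P\|Q).$$

*If $Q$ is an $r$-manipulation of $P$, then $d_n\le2r$ for all $n$, and*

$$\sum_{n=1}^N\frac{d_n^2}{n+1}\le\min\Big\{60\ln\frac1{1-r},\ 480\,r^2\tau\Big\}.$$

The proof is in Appendix A.2. The Bayes policy does not use $r$ and makes no attempt to detect fake identities.

The KL form reaches beyond linear algorithms. The proof of Theorem 2 in [19] bounds $D(P\|Q)$ by $\ln\frac1{1-r}+o(1)$ in probability for asymptotically linear algorithms, so these are covered too. It also applies to real users. Suppose their types follow a PMF $\mu$ with $D(\mu\|P)\le\epsilon$. Then (1) gives $D(\mu\|Q)\le\epsilon+\ln\frac1{1-r}$, and the theorem bounds the loss relative to a system that knows $\mu$.

### 4.2 Limits for All Algorithms

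Theorem 1 confines the distortions at successive scales to a budget. Manipulators can spend such a budget essentially as they please.

**Theorem 2.** *Let $\delta\in\mathcal D_\tau$ have finite support, any two elements of which differ by at least three. For all large $N$ there are a PMF $Q$ on $\{0,1\}^N$ and a random PMF $P$, of which $Q$ is always an $r$-manipulation, with the following property. Every policy $\pi$ chosen independently of $P$ satisfies*

$$\mathrm E\,d_n(\pi,P)\ge\frac{r\delta_j}{128}\qquad\text{for all }j\text{ and all }n\in\mathcal B_j\text{ with }n\le N.$$

The proof is in Appendix A.3. The policy may depend on $Q$, $r$ and $n$. For rational $r$ and $\delta$, all the PMFs involved are empirical distributions of complete ratings vectors, so they arise from a linear CF algorithm.

Take $\sum_j\delta_j^2=\tau$. Since $\sum_{n\in\mathcal B_j}1/(n+1)\ge1/2$, Jensen's inequality shows that every algorithm has $\sum_n d_n^2/(n+1)\ge2^{-15}r^2\tau$ for some $P$. Hence Theorem 1 is tight for every $r$. Spreading the budget evenly over many scales shows that no finite bound holds with an exponent in $[1,2)$.

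One might hope that a suboptimal algorithm could at least stay close to its own unmanipulated performance. Even this is impossible at a rate polynomial in $n$.

**Proposition 0.** *Fix $n$, an integer $K\ge2$ and $r=1-1/K$. Suppose an algorithm assigns a policy $\pi(Q)$ to every PMF $Q$ and is optimal at horizon $n$ for point masses. Then some $P$ and some $r$-manipulation $Q$ of $P$ satisfy*

$$u_n(\pi(P),P)-u_n(\pi(Q),P)\ge\frac1{2\lceil\log_K2n\rceil}.$$

### 4.3 Uncertain Horizons

For a discount sequence $\gamma$, let $\Gamma_j=2^j\gamma_{2^j}$, which measures the importance of scale $j$. Monotonicity gives $1\le\sum_j\Gamma_j\le2$. Define

$$R_t(\gamma)=\max_{\delta\in\mathcal D_t}\sum_j\delta_j\Gamma_j,\qquad d^*(\gamma,r)=\sup_{N,\overline S,Q}\ \inf_\pi\ \sup_P\ d_\gamma(\pi,P).$$

The last supremum is over all $P$ of which $Q$ is an $r$-manipulation.

**Theorem 3.** *For every discount sequence $\gamma$ and every $r\in(0,1)$,*

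$$\frac1{384}\,rR_\tau(\gamma)\le d^*(\gamma,r)\le412\,rR_\tau(\gamma).$$

*The Bayes policy attains the upper bound. It also satisfies $d_\gamma(\pi_\gamma^Q,P)\le106\,R_t(\gamma)$ whenever $D(P\|Q)\le t$ and $0<t<\infty$.*

The proof is in Appendix A.4.

**Corollary 1.** *For fixed $r$, the minimax distortion tends to zero along a sequence of discount sequences if and only if $\max_k k\gamma_k\to0$. Among discount sequences of length $n$, its least possible order is*

$$r\min\Big\{1,\sqrt{\frac{\tau}{\ln(n+1)}}\Big\},$$

*and $\gamma_k\propto1/k$ attains this order.*

Uniform and geometric weights thus leave a distortion of order $r$, however patient the user is. For harmonic weights and $r\ge1/2$, the bound has the form of the root-mean-squared prediction bound in [19], with $\ln n$ in place of $n$.

### 4.4 Repeatable Products

Songs, restaurants and news sources can be consumed many times. In this subsection a type assigns to each product a PMF over $\overline S$. Each recommendation yields an independent rating from that PMF, repeats are allowed, and $n$ is unbounded. The PMFs $P$ and $Q$ are over a finite set of types. This is an arbitrary finite Bayesian bandit problem.

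Let $\omega_k=\ln(1+1/k)$, let $y_k$ be the $k$th rating, and define

$$V_m(\pi,x)=\sum_{k=1}^m\omega_k\,\mathrm E[y_k\mid\pi,x].$$

Under these weights, policies can be mixed at the same price as forecasts under logarithmic loss.

**Proposition 1.** *Given finitely or countably many policies $\pi_i$ and positive weights $\lambda_i$ with sum one, there is a policy $\pi$ such that*

$$V_m(\pi,x)\ge V_m(\pi_i,x)-\ln\frac1{\lambda_i}\qquad\text{for all }x,\ m\text{ and }i.$$

**Theorem 4.** *With repeatable products, for every $Q$ there is one policy $\pi$ such that, for every $r$ and every $P$ of which $Q$ is an $r$-manipulation,*

$$\sum_{n=1}^\infty\frac{d_n(\pi,P)}{n+1}\le\ln\frac1{1-r}+4.$$

*For an arbitrary $P$, the sum is at most $D+3\sqrt D+3$, where $D=D(P\|Q)$. No algorithm guarantees a sum below $\ln\frac1{1-r}$ uniformly over all $r$-manipulations, even if it knows $r$ and $n$.*

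Both results are proved in Appendix A.5. The policy $\pi$ does not know the horizon, while its competitor knows both the horizon and $P$. The proof also shows that the Bayes policy for $\gamma_k=\omega_k/\ln(n+1)$ has distortion at most $h(r)/((1-r)\ln(n+1))$. With half of the data fake and $n=1000$, this is about $0.2$ for every population and catalog.

### 4.5 Myopic Algorithms

We return to products that are consumed once. The *myopic* policy recommends the unrated product with the highest predicted rating. It has no guarantee like Theorem 1.

Take $K\ge2$ genres of $m\ge K^2$ products each, together with $m$ generic products. An honest user likes all products of one uniformly random genre and none of the other genres. Independently, he likes each generic product with probability $s$, where $(1-r)/K<s<1/K$. Manipulated types dislike every genre and rate generic products as honest users do.

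Under $P$, the myopic policy tries genres in turn and finds the right one within $K$ steps. Under $Q$, each genre product has predicted rating $(1-r)/K<s$. Ratings of generic products do not change this, so the first $m$ recommendations are all generic. Hence

$$d_n\ge1-\frac Kn-\frac1K\ge1-\frac2K\qquad\text{for all }K^2\le n\le m.$$

This holds for every $r>0$. On the products actually recommended, $P$ and $Q$ make identical predictions, so the KL distortion of [19] is zero.

### 4.6 Discussion

A predictor gets feedback on each mistake at once, so $n$ ratings give it $n$ chances to correct itself. A recommender may have to spend a constant fraction of its time on a search before learning whether the search was well directed. In the worst case it gets one correction per scale. This is why $\ln n$ replaces $n$.

When products are consumed once, two policies compete for the same liked products. Switching between them is then costly, and the sharp bound involves squared distortions. With repeatable products this competition disappears, and the distortions themselves are summable.

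## 5 Conclusion

Robust predictions do not imply robust recommendations, as the myopic policy shows. Planning optimally for a linear CF model does give the best worst-case protection, up to constants. That protection is much weaker than for predictions, and our lower bounds show that the gap is unavoidable without assumptions on tastes.

Several questions remain. We have not optimized the constants in Theorems 1–3, which are too large for numerical guidance. Bayes policies can be expensive to compute, and it would be useful to identify tractable policies with the same guarantees. For repeatable products, we have not found the minimax distortion for general discount sequences.

## Appendix A: Proofs

### A.1 Lazy Comparison and Change of Measure

Lemmas 1 and 2 serve both Theorem 1 and Theorem 3.

Let $\sigma(z)=e^z/(1+e^z)$, and let $\xi$ be a random variable with distribution function $\sigma$. Fix $\lambda\in(0,1)$ and $A>0$. Consider numbers $\delta_j\ge0$ and scores $\theta_0,\dots,\theta_{J+1}$ with

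$$\sigma(\theta_0)=\lambda,\qquad|\theta_{j+1}-\theta_j|\le A\delta_j\le0.06\quad(0\le j\le J). \tag{2}$$

Suppose that $\xi$, $\theta_0$, $A$ and the $\delta_j$ are known, but each increment $\theta_{i+1}-\theta_i$ must be bought. Put $\rho_{ij}=A\sum_{l=i}^{j-1}\delta_l$. The *lazy comparison at $j$* goes through $i=0,\dots,j-1$. It stops if $|\xi-\theta_i|>\rho_{ij}$, and otherwise buys increment $i$.

If it stops at $i$, then $\xi-\theta_j$ has the same sign as $\xi-\theta_i$. If it never stops, it learns $\theta_j$. Either way it determines whether $\xi<\theta_j$. Define

$$w_j=\sigma(\theta_j),\qquad c_j=\sum_{i<j}2^{i-j}\Pr(|\xi-\theta_i|\le\rho_{ij}),\qquad\Lambda=\sum_{j=0}^Jw_j\delta_j^2.$$

**Lemma 1.** *Under (2),*

$$\sum_{j=0}^J\delta_jc_j\le6A\Lambda,\qquad\sum_{j=0}^Jw_j(\theta_{j+1}-\theta_j)\ge\ln\big(1-\lambda+\lambda e^{\theta_{J+1}-\theta_0}\big)-A^2\Lambda.$$

*Proof.* The density of $\xi$ is at most $\sigma$, and $\ln\sigma$ is 1-Lipschitz. For $i\le l\le j$, every point within $\rho_{ij}$ of $\theta_i$ is within $2\rho_{ij}\le0.12(j-i)$ of $\theta_l$. Therefore

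$$\Pr(|\xi-\theta_i|\le\rho_{ij})\le2\rho_{ij}\,e^{0.12(j-i)}\min_{i\le l\le j}w_l.$$

Let $q=e^{0.12}/2$. Using $2\delta_j\delta_l\le\delta_j^2+\delta_l^2$, we obtain

$$\sum_j\delta_jc_j\le A\sum_{i\le l<j}q^{j-i}\,(w_j\delta_j^2+w_l\delta_l^2).$$

Among the triples with $j-i=k$, each index occurs at most $k$ times as $j$ and at most $k$ times as $l$. Since $\sum_k kq^k=q/(1-q)^2<3$, the first inequality follows.

For the second, let $v=\theta_{j+1}-\theta_j$. Then

$$\ln\frac{1+e^{\theta_{j+1}}}{1+e^{\theta_j}}=\ln\big(1+w_j(e^v-1)\big)\le w_j(v+v^2)\le w_jv+A^2w_j\delta_j^2.$$

Summing over $j$ completes the proof. ∎

We will use the following consequence of Jensen's inequality. For any real function $X$ of the type,

$$\mathrm E_PX\le D(P\|Q)+\ln\mathrm E_Qe^X. \tag{3}$$

**Lemma 2.** *Let $X$ be a real function of the type and let $\beta\ge0$. Suppose that for all $\lambda\in(0,1)$,*

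$$\mathrm E_Q\ln\big(1-\lambda+\lambda e^{X-\beta}\big)\le0,\qquad\mathrm E_Q\ln\big((1-\lambda)e^X+\lambda e^{-\beta}\big)\le0. \tag{4}$$

*Then $\mathrm E_PX\le D(P\|Q)+\beta$. If $Q$ is an $r$-manipulation of $P$, then also $\mathrm E_PX\le2r(2\tau+\beta)$.*

*Proof.* Divide the first inequality in (4) by $\lambda$ and let $\lambda\to0$. This gives $\mathrm E_Qe^{X-\beta}\le1$, and (3) yields the first claim.

Now split each expectation in (4) according to (1). Inside the logarithm, keep only the term containing $X$ under $P$, and only the other term under $P'$. Take $\lambda=1-r$ in the first inequality and $\lambda=r$ in the second. With $r_*=\min\{r,1-r\}$, the better of the two results is

$$(1-r)\,\mathrm E_PX\le h(r)+r_*\beta.$$

Finally, $h(r)\le r_*\ln(1/r_*)+r_*\le2r_*\tau$ and $r_*/(1-r)\le2r$. ∎

### A.2 Results for Bayes Algorithms

**Proof of Theorem 1.** Under (1), the optimal policy for $P$ gains $d_n$ over $\pi_n^Q$ on $P$ and loses at most 1 on $P'$. Optimality of $\pi_n^Q$ gives $(1-r)d_n\le r$. Together with $d_n\le1$, this shows that $d_n\le2r$.

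Fix horizons $n_0<\dots<n_J\le N$ with $n_{j+1}\ge2n_j$. Let

$$a_j=\pi^Q_{n_j},\qquad b_j=\pi^P_{n_j},\qquad\Delta_j(x)=u_{n_j}(b_j,x)-u_{n_j}(a_j,x).$$

Then $|\Delta_j|\le1$ and $\mathrm E_P\Delta_j=d_{n_j}$. The system can learn $\Delta_j(x)$ with at most $2n_j$ recommendations, by running both policies and reusing any ratings it already has.

Fix constants $\delta_j\in[0,1/42]$ and $\lambda\in(0,1)$. Define scores, depending on $x$, by $\sigma(\theta_0)=\lambda$ and

$$\theta_{j+1}=\theta_j+\delta_j\Delta_j(x)-21\delta_j^2.$$

They satisfy (2) with $A=3/2$. Put $X=\sum_j\delta_j\Delta_j$ and $\beta=21\sum_j\delta_j^2$.

Consider the following policy for horizon $n_j$. It draws $\xi$ and performs the lazy comparison at $j$. It then runs $b_j$ if $\xi<\theta_j$ and $a_j$ otherwise, reusing known ratings. It is cut off after $n_j$ recommendations.

Suppose the complete comparison needs $k$ recommendations. If $k\le n_j$, the user receives at least the first $n_j-k$ products of the selected policy, so at most $k/n_j$ of that policy's utility is lost. The same bound is trivial if $k>n_j$. Increment $i$ costs at most $2n_i\le2\cdot2^{i-j}n_j$ recommendations. Hence the utility for type $x$ is at least

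$$u_{n_j}(a_j,x)+w_j\Delta_j-2c_j.$$

Since $a_j$ is optimal for $Q$, we have $\mathrm E_Q[w_j\Delta_j-2c_j]\le0$ for each $j$. On the other hand, Lemma 1 gives, for every $x$,

$$\sum_j\delta_j(w_j\Delta_j-2c_j)\ge\ln\big(1-\lambda+\lambda e^{X-\beta}\big)+\Big(21-\frac94-18\Big)\Lambda.$$

The last term is nonnegative, so the first inequality in (4) holds.

Now interchange $a_j$ and $b_j$ in the construction, which replaces $\Delta_j$ by $-\Delta_j$ in the scores. With the new $w_j$ and $c_j$, the utility is at least $u_{n_j}(a_j,x)+\Delta_j-w_j\Delta_j-2c_j$. The same argument gives

$$\mathrm E_Q\big[X+\ln(1-\lambda+\lambda e^{-X-\beta})\big]\le0,$$

which is the second inequality in (4).

Apply the first conclusion of Lemma 2 with $\delta_j=d_{n_j}/42$. Under (1), also apply the second with $\delta_j=d_{n_j}/(84r)\le1/42$. After rearranging, these give

$$\sum_jd_{n_j}^2\le84\,D(P\|Q)\qquad\text{and}\qquad\sum_jd_{n_j}^2\le672\,r^2\tau. \tag{5}$$

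Set $d_n=0$ for $n>N$. For each $s\in[1,2)$, the horizons $n_j=\lfloor2^js\rfloor$ satisfy $n_{j+1}\ge2n_j$. Moreover,

$$\sum_n\frac{d_n^2}{n+1}\le\int_1^\infty d_{\lfloor t\rfloor}^2\,\frac{dt}t=\int_1^2\sum_jd^2_{\lfloor2^js\rfloor}\,\frac{ds}s.$$

The theorem follows from (5), since $84\ln2<60$ and $672\ln2<480$. ∎

### A.3 Results for All Algorithms

Lemma 3 supplies the honest population used in Theorem 2.

**Lemma 3.** *Let $\delta\in\mathcal D_\tau$ have finite support $I$, and let $(\epsilon_j)_{j\in I}$ be independent uniform signs. There is a coordinatewise nondecreasing function $f(\epsilon)$ such that*

$$0\le f\le\frac1{1-r},\qquad\mathrm Ef=1,\qquad\mathrm E[f\epsilon_j]\ge\frac{r\delta_j}8\quad(j\in I).$$

*Proof.* Let $r_*=\min\{r,1-r\}$ and $t=\lfloor\log_2(1/r_*)\rfloor\ge1$. Then $\tau\le\ln(2/r_*)<(t+2)\ln2<3t$. Go through $I$, closing a group as soon as its sum of $\delta_j^2$ reaches 3. This produces at most $t$ groups $G$, each with sum at most 4. Define

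$$\varphi(z)=\max\{-1,\min\{1,z/4\}\},\qquad g(\epsilon)=\prod_G\Big(1+\varphi\Big(\sum_{j\in G}\delta_j\epsilon_j\Big)\Big).$$

The factors are independent, nonnegative and nondecreasing, and each has mean one. Also $g\le2^t\le1/r_*$.

For $j\in G$, let $U=\sum_{l\in G\setminus\{j\}}\delta_l\epsilon_l$. By Chebyshev's inequality, $\Pr(|U|\le3)\ge5/9$. Thus

$$\mathrm E[g\epsilon_j]=\tfrac12\mathrm E[\varphi(U+\delta_j)-\varphi(U-\delta_j)]\ge\frac59\cdot\frac{\delta_j}4\ge\frac{\delta_j}8.$$

If $r\ge1/2$, take $f=g$. Otherwise take $f(\epsilon)=(1-rg(-\epsilon))/(1-r)$, for which $\mathrm E[f\epsilon_j]=\frac r{1-r}\mathrm E[g\epsilon_j]$. ∎

**Proof of Theorem 2.** *The catalog.* Build a rooted tree whose levels below the root are indexed by the support $I$ of $\delta$, in increasing order. Each node just above level $j$ has $m_j=\max\{2,2^{j-1}\}$ children, labeled $0,\dots,m_j-1$. Each node at level $j$ holds $2^{j+1}$ products.

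A leaf is a vector $z$ of labels. It defines the type that likes exactly the products on its path from the root. Any further products are disliked by all types. Let $Q$ be uniform over leaves. With sums taken over $l\in I$, every $j\in I$ satisfies

$$\sum_{l<j}2^{l+1}+\sum_{l\le j}(m_l-1)\le2^j. \tag{6}$$

This is clear for the smallest $j$. For any other $j$, the earlier levels contribute at most $\sum_{l<j}3\cdot2^l\le\frac37\,2^j$, and $m_j=2^{j-1}$.

*Orderly policies.* For a label vector $s$, policy $b_s$ descends the tree. At level $j$ it tries one product from each child in the cyclic order $s_j,s_j+1,\dots$, until one is liked. It recommends the rest of that child's products and then moves down.

For leaf $z$, this policy makes $T_j=(z_j-s_j)\bmod m_j$ failed trials at level $j$. Its $i$th liked product lies at a level $j(i)$ that depends only on $i$, and appears at position

$$i+\sum_{l\le j(i)}T_l. \tag{7}$$

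Let $F_n(T)$ be the number of positions (7) that are at most $n$. This function is nonincreasing in each coordinate. If $j\in I$ and $n\in\mathcal B_j$, then (6) shows that all failures through level $j$ occur by time $n$. The liked products of level $j$ last beyond time $n$. Therefore

$$F_n(T)=n-\sum_{l\le j}T_l\qquad(j\in I,\ n\in\mathcal B_j). \tag{8}$$

*Arbitrary policies.* We claim that every policy satisfies $n\,u_n(\pi,Q)\le\mathrm EF_n(T)$, where $T$ is uniform. It suffices to consider a deterministic policy, continued until all products are rated.

For each internal node $v$, run the policy on a fictitious user who likes exactly the products on the path to $v$. Order the children of $v$ by the first time a product in their subtree is recommended. For a leaf with path $(v_j)_{j\in I}$, let $T_j$ be the number of siblings that precede $v_j$. The map from leaves to vectors $T$ is a bijection.

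The real user agrees with the fictitious user for the parent of $v_j$ on all products outside the subtree of $v_j$. So before first entering that subtree, the policy recommends a disliked product in each of $T_j$ sibling subtrees. These sibling subtrees are disjoint across levels. Hence at least $\sum_{l\le j}T_l$ failures precede the first entry into the subtree of $v_j$.

Among the first $i$ liked products, at least one has level $j(i)$ or deeper. The $i$th liked product therefore appears no earlier than (7). This proves the claim.

*The honest population.* Let $\epsilon_j(T)=1$ if $T_j<m_j/2$, and $\epsilon_j(T)=-1$ otherwise. With $f$ from Lemma 3, define

$$P_s(z)=Q(z)\,f(\epsilon(z-s)),$$

where subtraction is cyclic. Since $(1-r)P_s\le Q$, the PMF $Q$ is an $r$-manipulation of $P_s$. Let $s$ be uniform, so that $\mathrm EP_s=Q$. By the claim,

$$n\,\mathrm E\big[u_n(b_s,P_s)-u_n(\pi,P_s)\big]\ge\mathrm{Cov}\big(f(\epsilon(T)),F_n(T)\big).$$

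Harris's inequality [10] states that two coordinatewise nonincreasing functions of independent variables have nonnegative covariance. So the right side is nonnegative for every $n$.

For $j\in I$ and $n\in\mathcal B_j$, use (8) and $\mathrm E[T_l\mid\epsilon]=(m_l-1)/2-m_l\epsilon_l/4$. They show that the covariance equals $\sum_{l\le j}m_l\mathrm E[f\epsilon_l]/4$. Thus, for all $j\ge0$,

$$n\,\mathrm E\big[u_n(b_s,P_s)-u_n(\pi,P_s)\big]\ge\frac{2^jr\delta_j}{64}\qquad(n\in\mathcal B_j,\ n\le N). \tag{9}$$

Dividing by $n<2^{j+1}$ completes the proof. ∎

**Proof of Proposition 0.** Let $L=\lceil\log_K2n\rceil$. Take $K^L$ genres of $n$ products each, and let each type like exactly one genre. Let $P_L$ be uniform over these types. Given $P_l$, let $P_{l-1}$ be uniform over a uniformly random $1/K$ fraction of its support.

Then $P_l$ is an $r$-manipulation of $P_{l-1}$, and $\mathrm E[P_{l-1}\mid P_l]=P_l$. Since $P_0$ is a point mass, telescoping gives

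$$\sum_{l=1}^L\mathrm E\big[u_n(\pi(P_{l-1}),P_{l-1})-u_n(\pi(P_l),P_{l-1})\big]=1-u_n(\pi(P_L),P_L)\ge1-\frac n{K^L}\ge\frac12.$$

So some term is at least $1/(2L)$ for some realization. ∎

### A.4 Results for Uncertain Horizons

Lemma 4 merges two policies within a single visit. It gives the upper bounds in Theorem 3.

**Lemma 4.** *Let $a$ and $b$ be deterministic policies, and let $\eta>0$ and $\lambda\in(0,1)$. Put*

$$\delta_j=\min\{\eta\Gamma_j,0.01\},\qquad\beta=600\,\eta\sum_j\Gamma_j\delta_j,\qquad X(x)=\eta\,[u_\gamma(b,x)-u_\gamma(a,x)].$$

*There is a policy $\pi$ such that, for every type $x$,*

$$\eta\,[u_\gamma(\pi,x)-u_\gamma(a,x)]\ge\ln\big(1-\lambda+\lambda e^{X(x)-\beta}\big).$$

*Proof.* Let $\gamma$ have length $n$, and let $J=\lfloor\log_2n\rfloor$. A rating $y$ at position $k$ incurs *loss* $\gamma_k(1-y)$, so utility is one minus total loss.

Fix $x$. *Block $j$* of a policy consists of the products it would recommend, if used alone, at positions $k\in\mathcal B_j$ with $k\le n$. To *run* a block is to recommend its unrated products in order. This is possible once that policy's earlier blocks have been run. Let $g_j$ be the loss of block $j$ of $a$ minus that of block $j$ of $b$, each policy being used alone. Then $|g_j|\le\Gamma_j$ and $X=\eta\sum_jg_j$.

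Call $j$ *light* if $\eta\Gamma_j\le0.01$, and *heavy* otherwise. Let $\sigma(\theta_0)=\lambda$ and

$$\theta_{j+1}=\theta_j+\eta g_j\mathbf 1\{j\text{ light}\}-500\delta_j^2.$$

These scores satisfy (2) with $A=6$. Draw $\xi$ once. The *leader* of stage $j$ is $b$ if $j$ is light and $\xi<\theta_j$. Otherwise it is $a$. In stage $j=0,\dots,J$, policy $\pi$ takes three steps.

1. If $j$ is light, it performs the lazy comparison at $j$. It buys increment $i$ by running block $i$ of both policies.
2. It runs blocks $0,\dots,j-1$ of the leader.
3. It runs block $j$ of the leader.

At least $n$ products are recommended in total, and those beyond position $n$ have weight zero. At least $2^j-1$ products are rated before stage $j$. Each recommendation in that stage therefore loses at most $\gamma_{2^j}$.

*Loss in step 3.* The leader's $k$th product is either skipped or recommended at position $k$ or later. The expected loss over all stages is thus at most $1-u_\gamma(a,x)-\sum_{j\text{ light}}w_jg_j$.

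*Loss in step 1.* Blocks $0,\dots,j-1$ of the previous leader have already been run, so increment $i$ needs at most $2^i$ new products. The expected loss in a light stage is at most $\Gamma_jc_j=\delta_jc_j/\eta$. By Lemma 1, the total is at most $36\Lambda/\eta$.

*Loss in step 2.* This loss is at most $\Gamma_j$, and it vanishes unless the leader changes. Suppose the leader changes between two light stages $j-1$ and $j$. Then $\xi$ lies between $\theta_{j-1}$ and $\theta_j$, so it is within $\rho_{ij}$ of $\theta_i$ for every $i<j$. In that case step 1 has bought every increment, and step 2 is free.

The only other changes occur on entering a heavy stage $k$ from a light one, or on leaving it for a light one. Entering causes a change with probability $w_{k-1}$, at a cost of at most $\Gamma_k\le2\Gamma_{k-1}\le0.02/\eta$. Leaving causes a change with probability $w_{k+1}$, at a cost of at most $\Gamma_{k+1}\le0.01/\eta$. The expected cost charged to $k$ is at most

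$$0.03\,e^{0.06}w_k/\eta\le400\,w_k\delta_k^2/\eta.$$

Step 2 therefore loses at most $400\Lambda/\eta$ in total.

Combining the three bounds with Lemma 1 gives

$$\eta\,[u_\gamma(\pi,x)-u_\gamma(a,x)]\ge\sum_jw_j(\theta_{j+1}-\theta_j)+64\Lambda\ge\ln\big(1-\lambda+\lambda e^{\theta_{J+1}-\theta_0}\big).$$

Finally, $g_j\le100\Gamma_j\delta_j$ for heavy $j$, and $\delta_j^2\le\eta\Gamma_j\delta_j$ for all $j$. Hence $\theta_{J+1}-\theta_0\ge X-\beta$. ∎

**Proof of Theorem 3.** Take $a=\pi_\gamma^Q$ and $b=\pi_\gamma^P$. Apply Lemma 4 as stated, and again with the two policies interchanged. Neither merged policy beats $a$ under $Q$, so (4) holds. Note that $\mathrm E_PX=\eta\,d_\gamma(a,P)$.

Given $t>0$, write $R=R_t(\gamma)$ and choose $\eta=t/(100R)$. Let

$$\hat\delta_j=100\delta_j=\min\{1,t\Gamma_j/R\},\qquad M=\sum_j\Gamma_j\hat\delta_j.$$

Then $\sum_j\hat\delta_j^2\le tM/R$. If $M>R$, the vector $\sqrt{R/M}\,\hat\delta$ would lie in $\mathcal D_t$ and have objective value $\sqrt{RM}>R$. Thus $M\le R$, and $\beta\le6\eta R$.

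Lemma 2 now gives $d_\gamma(a,P)\le106R$ when $D(P\|Q)\le t$. Under (1), with $t=\tau$, it gives $d_\gamma(a,P)\le2r(200R+6R)=412\,rR$.

For the lower bound, let $\delta$ attain $R=R_\tau(\gamma)$, with $\delta_j=0$ whenever $\Gamma_j=0$. Define

$$\Gamma_j'=2^j(\gamma_{2^j}-\gamma_{2^{j+1}})=\Gamma_j-\Gamma_{j+1}/2\ge0.$$

The shifted vector $(0,\delta_0,\delta_1,\dots)$ also lies in $\mathcal D_\tau$, so $\sum_j\delta_j\Gamma_j'\ge R/2$. Restrict $\delta$ to the best residue class of $j$ modulo three. The sum is then still at least $R/6$.

Use the construction of Theorem 2 for this restricted vector. Since $u_\gamma=\sum_k(\gamma_k-\gamma_{k+1})\,k\,u_k$, inequality (9) yields

$$\mathrm E\,d_\gamma(\pi,P_s)\ge\frac r{64}\sum_j\delta_j\Gamma_j'\ge\frac{rR}{384}$$

for every policy $\pi$. ∎

**Proof of Corollary 1.** Since $\tau>1$ and $\sum_j\Gamma_j\le2$, the Cauchy-Schwarz inequality gives

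$$\max_j\Gamma_j\le R_\tau(\gamma)\le\sqrt{2\tau\max_j\Gamma_j}.$$

Also $\max_j\Gamma_j\le\max_kk\gamma_k\le2\max_j\Gamma_j$. This proves the first claim.

Let $L=\lfloor\log_2n\rfloor+1$. Taking $\delta$ constant on the first $L$ scales shows that $R_\tau(\gamma)\ge\min\{1,\sqrt{\tau/L}\}$. For harmonic weights, the $L$ nonzero $\Gamma_j$ are equal and at most $2/L$. In that case $R_\tau(\gamma)\le2\min\{1,\sqrt{\tau/L}\}$. ∎

### A.5 Results for Repeatable Products

We first prove Proposition 1. Lemma 5 then replaces the horizon-dependent benchmarks by a single policy, and Theorem 4 follows from the two.

**Proof of Proposition 1.** Each $\pi_i$ runs on its own private history. After each rating $y$, toss a coin that shows 1 with probability $y$ and 0 otherwise. Given the type, we may generate in advance, independently for each $i$, the ratings and the coins $e_1^i,e_2^i,\dots$ that $\pi_i$ would obtain alone. Define

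$$z_i(t)=\lambda_i\prod_{k=1}^t\frac{k+e_k^i}{k+1}=\lambda_i\exp\Big(-\sum_{k=1}^t\omega_k(1-e_k^i)\Big),\qquad G_i(t)=(t+1)z_i(t).$$

Then $z_i$ is nonincreasing and $G_i(t+1)=G_i(t)+e_{t+1}^iz_i(t)$.

After $t$ steps, let $t_i$ be the number of turns that $\pi_i$ has had. The policy $\pi$ gives the next turn to an $i$ that maximizes $z_i(t_i)$. Let $z_t^*$ be this maximum. It exists because $z_i\le\lambda_i$, and it is nonincreasing in $t$. Define $z(t)$ and $G(t)$ by the same formulas from the coins of $\pi$, with initial weight one.

If $t_i\ge1$, then $z_i(t_i-1)$ was the maximum at an earlier time. Hence

$$G_i(t_i)\ge G_i(t_i-1)=t_i\,z_i(t_i-1)\ge t_iz_t^*.$$

The current maximizer satisfies $G_i(t_i)=(t_i+1)z_t^*$. Summing over $i$ gives

$$\sum_iG_i(t_i)\ge(t+1)z_t^*. \tag{10}$$

We claim that $G(t)\ge\sum_iG_i(t_i)$. Both sides equal one at $t=0$. If the claim holds at $t$, then (10) gives $z(t)\ge z_t^*$. The next coin $e$ raises the left side by $e\,z(t)$ and the right side by $e\,z_t^*$, so the claim persists.

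It follows that $z(m)\ge z_m^*\ge z_i(m)$ for all $m$ and $i$. Take logarithms and then expectations. Each coin has the same expectation as its rating, so the result follows. ∎

**Lemma 5.** *Let $v_n=\max_\pi u_n(\pi,P)$. There is a policy $b$ such that $\mathrm E_PV_m(b,x)\ge\sum_{n\le m}\omega_nv_n-2$ for all $m$.*

*Proof.* Let $\mu_1,\dots,\mu_n$ be the expected ratings of an optimal policy for horizon $n$. Following this policy and then repeating its $k$th product $l$ more times shows that

$$nv_n+l\mu_k\le(n+l)v_{n+l}.$$

Taking $l=1$ and the best $k$ shows that $v_n$ is nondecreasing. Taking $l=n$ shows that every $\mu_k$ is at most $\bar\mu_n=2v_{2n}-v_n$.

During the steps in $\mathcal B_j$, let $b$ run a fresh copy of the optimal policy for horizon $n=2^j$. For $k\in\mathcal B_j$, both $v_k$ and $\mathrm Ey_k$ are at most $\bar\mu_n$, and $\omega_k\le1/n$. Therefore

$$\sum_{k\in\mathcal B_j,\,k\le m}\omega_k(v_k-\mathrm Ey_k)\le\frac1n\sum_{k\in\mathcal B_j}(\bar\mu_n-\mathrm Ey_k)=2(v_{2n}-v_n).$$

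The sum of these bounds over $j$ telescopes to at most 2. ∎

**Proof of Theorem 4.** Fix $m$, and let the deterministic policy $a_m$ maximize $\mathrm E_QV_m$. For any policy $b$, put $\Delta(x)=V_m(b,x)-V_m(a_m,x)$. Merge $a_m$ and $b$ by Proposition 1, with weights $1-\lambda$ and $\lambda$. Optimality of $a_m$ gives

$$\mathrm E_Q\max\{\ln(1-\lambda),\ \Delta+\ln\lambda\}\le0. \tag{11}$$

Under (1), take $\lambda=1-r$. Keep the second term of the maximum under $P$ and the first under $P'$. This yields

$$\mathrm E_P\Delta\le\frac{h(r)}{1-r}\le\ln\frac1{1-r}+1. \tag{12}$$

For arbitrary $P$, substitute $t=\ln\frac{1-\lambda}\lambda$ in (11). With $\xi$ as in Appendix A.1, we get

$$\mathrm E_Q(\Delta-t)_+\le\ln(1+e^{-t})=\mathrm E(\xi-t)_+\qquad\text{for all real }t.$$

For $0<s<1$, multiply by $s^2e^{st}$ and integrate over $t$. The moment generating function of the logistic distribution then gives

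$$\mathrm E_Qe^{s\Delta}\le\mathrm Ee^{s\xi}=\prod_{k\ge1}\Big(1-\frac{s^2}{k^2}\Big)^{-1}\le\exp\frac{2s^2}{1-s}.$$

By (3),

$$\mathrm E_P\Delta\le\inf_{0<s<1}\Big(\frac Ds+\frac{2s}{1-s}\Big)=D+2\sqrt{2D}\le D+3\sqrt D. \tag{13}$$

Now take $b$ from Lemma 5, and let $y_k$ be the ratings obtained by $a_m$ under $P$. Since $1/(k+1)\le\omega_k\le1/k$,

$$\sum_{n\le m}\frac{d_n(a_m,P)}{n+1}=\sum_{n\le m}\frac{v_n}{n+1}-\sum_{k\le m}\Big(\frac1k-\frac1{m+1}\Big)\mathrm Ey_k\le\sum_{k\le m}\omega_k(v_k-\mathrm Ey_k)+1\le\mathrm E_P\Delta+3.$$

There are finitely many products and finitely many histories of each length. So some subsequence of $(a_m)$ converges on every history to a policy $\pi$, which depends only on $Q$. All distortions are nonnegative, so the bounds obtained from (12) and (13) hold for every partial sum for $\pi$. This proves both upper bounds.

For the lower bound, take $K$ products. Let $Q$ be uniform over the $K$ types that always rate one product 1 and all others 0. No policy succeeds at step $k$ with probability above $\min\{1,k/K\}$, and trying products in turn attains this for every $k$. The optimal values $v_n^{(K)}$ thus satisfy

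$$\sum_{n\ge1}\frac{1-v_n^{(K)}}{n+1}=\sum_{k=1}^K\frac1k\Big(1-\frac kK\Big)=H_K-1,$$

where $H_K$ is the $K$th harmonic number.

Let $P$ be uniform over a uniformly random set of $K'=\lceil(1-r)K\rceil$ of these types. Then $Q$ is an $r$-manipulation of $P$, and $\mathrm EP=Q$. Any policies $\pi_n$ chosen without knowledge of $P$ therefore satisfy

$$\mathrm E\sum_n\frac{d_n(\pi_n,P)}{n+1}\ge\sum_n\frac{v_n^{(K')}-v_n^{(K)}}{n+1}=H_K-H_{K'}.$$

The right side tends to $\ln\frac1{1-r}$ as $K\to\infty$. ∎

## Appendix B: Table of Notation

| Notation | Description |
|---|---|
| $N$, $\overline S$, $x$ | Catalog size, rating values, user type |
| $P$, $P'$, $Q$ | Type PMFs learned from honest, fake and combined data |
| $r$ | Fake share of the training data |
| $\tau$, $h(r)$ | $\ln\frac1{r(1-r)}$ and the binary entropy |
| $u_n$, $u_\gamma$ | Average and discounted utility |
| $d_n$, $d_\gamma$ | Utility distortions |
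| $\pi_n^Q$, $\pi_\gamma^Q$ | Bayes policies for $Q$ |
| $\mathcal B_j$, $\Gamma_j$ | Scale $j$ and its importance $2^j\gamma_{2^j}$ |
| $\mathcal D_t$, $R_t(\gamma)$ | Allocations of a budget $t$ over scales, and the largest value of an allocation |
| $d^*(\gamma,r)$ | Minimax utility distortion |
| $\omega_k$, $V_m$ | Weight $\ln(1+1/k)$, and total utility under these weights |
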